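# A Short Proof of Sharp Oracle Inequalities for Low-complexity Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the oracle inequality of Luu, Fadili and Chesneau for exponential weighted aggregation with a uniformly convex loss and a gauge penalty. We replace its analytic core by a change of variables and one application of Jensen's inequality. No smoothing, integration by parts or moment assumption is needed. The original statement is false for some gauges, and we give a counterexample with the $\ell_\infty$ norm on $\mathbb R^3$. We therefore prove a corrected inequality, valid for every gauge in the original class. It gives the original bound, with the same constants, for every penalty and design for which the original theorem is true. This includes the Lasso, the group Lasso and the nuclear norm with an arbitrary design.

**AMS subject classifications.** 62J07, 52A41

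## 1 Introduction

### 1.1 Problem statement

We observe $y\in\mathbb R^n$ and a fixed design $X\in\mathbb R^{n\times p}$. A parameter $\theta\in\mathbb R^p$ incurs the loss $F(X\theta,y)$, and the target $\theta_0$ minimizes the expected loss. All the bounds below are deterministic, so we fix $y$ and $\theta_0$ and write $F(\cdot)$ for $F(\cdot,y)$. The prediction error is the Bregman divergence
$$
R_n(\theta,\theta_0)=\tfrac1n\big(F(X\theta)-F(X\theta_0)-\langle\nabla F(X\theta_0),X(\theta-\theta_0)\rangle\big).
$$

### 1.2 Penalized estimators

Given a convex penalty $J$ and $\lambda_n>0$, a penalized estimator $\hat\theta^{\rm PEN}$ is any minimizer of
$$
V_n(\theta)=\tfrac1nF(X\theta)+\lambda_nJ(\theta).
$$

### 1.3 Exponential Weighted Aggregation (EWA)

At temperature $\beta>0$, the aggregate is the mean of the Gibbs density of $V_n$:
$$
\hat\theta^{\rm EWA}=\int_{\mathbb R^p}u\,\mu_n(u)\,du,\qquad \mu_n(u)=\frac{e^{-V_n(u)/\beta}}{Z},\qquad Z=\int_{\mathbb R^p}e^{-V_n(u)/\beta}\,du .
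$$

### 1.4 Oracle inequalities

The main theorem of Luu, Fadili and Chesneau [10, Theorem 3.1] asserts that, when $\lambda_n$ exceeds the noise level by a factor $\tau>1$,
$$
R_n(\hat\theta^{\rm EWA},\theta_0)\le\inf_{\theta\in\mathbb R^p}\Big(R_n(\theta,\theta_0)+\tfrac1n\varphi^+\big(n\lambda_nK_\tau(\theta)\big)\Big)+p\beta. \tag{1.1}
$$
Here $\varphi^+$ is the conjugate of the modulus of convexity of $F$, and $K_\tau(\theta)$ is built from a compatibility factor; see (3.2). Their Theorem 3.2 is the same bound for $\hat\theta^{\rm PEN}$, without $p\beta$. All our references to [10] are to its arXiv text.

### 1.5 Contributions

- We prove (1.1) with a constant $\kappa_\tau(\theta)$ in place of $K_\tau(\theta)$, for all the losses and penalties of [10] (Theorem 3.1). The proof contracts $\mathbb R^p$ towards $\theta$, and the term $p\beta$ comes from the Jacobian of this map.
- We have $\kappa_\tau\le K_\tau$ under the decomposability inequality used in [10], so (1.1) then follows verbatim. We do not need the moment assumption of [10], which excludes every nonzero design with $p>n$.
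- Inequality (1.1) cannot be proved for all gauges: it fails for the $\ell_\infty$ norm, even up to a constant factor (Proposition 4.1).
- The correction loses nothing. If the theorem of [10] is true for a given triple $(J,X,\tau)$, then it follows from Theorem 3.1 (Proposition 4.2).

### 1.6 Relation to previous work

The crux is inequality (3.6) below. For the quadratic loss, Dalalyan, Grappin and Paris [5, Proposition 2 and Remark 4.1] obtained it by differentiating $V_n$ almost everywhere and integrating by parts. For general losses, [10, Appendix B] justifies that integration by parts through Moreau envelopes, minimal subgradients and two uses of dominated convergence. Our proof of (3.6) never differentiates $J$ or $\mu_n$, and takes no limit under an integral.

Without its curvature term, (3.6) is Fradelizi's inequality: a log-concave density on $\mathbb R^p$ is at most $e^p$ times its value at the barycenter [6]; see also [7, Corollary 4.6]. Integrating a convexity inequality along a contraction is a known device. It appears in the entropy bounds of Bobkov and Madiman [4] and in regret bounds for exponential weights [3, 8]. Our observation is that it carries the curvature term at no extra cost.

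The passage from (3.6) to an oracle inequality is the standard one for penalized estimators; see [9], [2, Proposition 3.2] and, for the use of a conjugate function, [12] and [10]. The constant $\kappa_\tau$ is a version of Bellec's large signal bias [1] that includes the noise, and Proposition 4.2 adapts his large-signal argument. None of the results just cited is used in our proofs.

### 1.7 Paper organization

Section 2 gives the assumptions and examples. Section 3 contains the proof of the oracle inequalities. Section 4 shows that the correction is necessary and loses nothing; it is not needed for Section 3. Two elementary facts on the loss are checked in Appendix A.

### 1.8 Notations

For a subspace $T$, $\mathrm P_T$ is the orthogonal projector and $\omega_T=\mathrm P_T\omega$. The support function of a set $\mathcal C$ is $\sigma_{\mathcal C}(\omega)=\sup_{\eta\in\mathcal C}\langle\eta,\omega\rangle$, and $\partial J$ is the subdifferential of $J$. We set $\varphi^+(a)=\sup_{s\ge0}\,(as-\varphi(s))$, a non-decreasing function of $a\ge 0$. By convention, $\varphi^+(+\infty)=+\infty$ and $\inf\emptyset=+\infty$.

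## 2 Estimation with low-complexity penalties

We keep the labels of [10] for the assumptions.

### 2.1 Data loss

**(H.1)** $F$ is $C^1$ and, for all $v,w\in\mathbb R^n$,
$$
F(v)\ge F(w)+\langle\nabla F(w),v-w\rangle+\varphi(\|v-w\|_2),
$$
with $\varphi:\mathbb R_+\to\mathbb R_+$ convex, non-decreasing, and zero exactly at $0$.

The following is also assumed in [10]. We do not assume it.

**(H.2)** For every $\bar\theta$, the function $u\mapsto e^{-F(Xu)/(n\beta)}\,|\langle\nabla F(Xu),X(\bar\theta-u)\rangle|$ is integrable on $\mathbb R^p$.

### 2.2 Prior penalty

**(H.3)** $J$ is the gauge of a compact convex neighborhood $\mathcal C$ of the origin.

Equivalently, $J$ is finite, sublinear, and positive outside the origin. Its polar is $J^\circ=\sigma_{\mathcal C}$. We recall the standard facts [11, Sections 15 and 23]
$$
\langle\eta,\omega\rangle\le J^\circ(\eta)J(\omega),\qquad \partial J(\theta)=\{\eta:\ J^\circ(\eta)\le1,\ \langle\eta,\theta\rangle=J(\theta)\}. \tag{2.1}
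$$
Under (H.1) and (H.3), both estimators exist (Lemma A.1(i)).

### 2.3 Decomposability of the prior penalty

Let $S_\theta$ be the direction of the affine hull of $\partial J(\theta)$, let $T_\theta=S_\theta^\perp$, and let $e_\theta$ be the point of that hull nearest to the origin. We write $S$ and $T$ when $\theta$ is clear.

Every $\eta\in\partial J(\theta)$ has $\eta_T=e_\theta$. The subgradient inequality and (2.1) therefore give
$$
J(\theta)-J(\theta+\omega)\le J^\circ(-e_\theta)J(\omega_T)-\sigma_{\partial J(\theta)}(\omega_S). \tag{2.2}
$$
The argument of [10] uses instead
$$
J(\theta)-J(\theta+\omega)\le J^\circ(e_\theta)J(\omega_T)-J(\omega_S)\qquad\text{for all }\omega\in\mathbb R^p. \tag{D}
$$
It relies for this on [10, Theorem 2.1(ii)], which amounts to $\sigma_{\partial J(\theta)}(\omega_S)=J(\omega_S)$. That identity holds for some gauges and fails for others.

### 2.4 Examples

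**Lasso, group Lasso and nuclear norm.** For the group Lasso, $e_\theta$ is obtained by normalizing each nonzero block of $\theta$, and $S_\theta$ consists of the vectors that vanish on those blocks. The Lasso is the case of blocks of size one. For the nuclear norm, if $\theta=U\Sigma W^\top$ is a reduced SVD, then $e_\theta=UW^\top$ and $S_\theta=\{z:U^\top z=0,\ zW=0\}$. In all three cases (see [13] for matrices),
$$
\partial J(\theta)=\{e_\theta+z:\ z\in S_\theta,\ J^\circ(z)\le1\}.
$$
The choice $z=e_{\omega_S}$ belongs to $S_\theta$ and satisfies $J^\circ(z)\le1$ and $\langle z,\omega_S\rangle=J(\omega_S)$. Since $J^\circ$ is even, (2.2) gives (D) at every $\theta$.

**Anti-sparsity.** Let $J=\|\cdot\|_\infty$ on $\mathbb R^3$, and let $\theta$ be a positive multiple of $\mathbf 1=(1,1,1)$. Then $\partial J(\theta)$ is the probability simplex, so
$$
T_\theta=\mathbb R\mathbf 1,\qquad e_\theta=\mathbf 1/3,\qquad J^\circ(e_\theta)=1. \tag{2.3}
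$$
The vector $\omega=(1,1,-2)\in S_\theta$ has $\sigma_{\partial J(\theta)}(\omega)=1$ but $J(\omega)=2$. This contradicts [10, Theorem 2.1(ii)].

## 3 Oracle inequalities for a general loss

Throughout, $\tau>1$ and the regularization parameter satisfies
$$
\lambda_n\ge\tau J^\circ\big(-X^\top\nabla F(X\theta_0)\big)/n. \tag{3.1}
$$
Write $\|\mathrm P_T\|_{2\to J}=\sup_{\|\omega\|_2\le1}J(\omega_T)$. The compatibility factor of [10] and the constant in (1.1) are
$$
\Upsilon(T,c)=\inf_{J(\omega_S)<cJ(\omega_T)}\frac{\|\mathrm P_T\|_{2\to J}\,\|X\omega\|_2}{\sqrt n\,\big(J(\omega_T)-J(\omega_S)/c\big)},\qquad
K_\tau(\theta)=\frac{(\tau J^\circ(e_\theta)+1)\,\|\mathrm P_{T_\theta}\|_{2\to J}}{\tau\sqrt n\;\Upsilon\Big(T_\theta,\frac{\tau J^\circ(e_\theta)+1}{\tau-1}\Big)}. \tag{3.2}
$$
In other words, $K_\tau(\theta)$ is the least $K\ge0$ such that
$$
\big(J^\circ(e_\theta)+\tfrac1\tau\big)J(\omega_T)-\big(1-\tfrac1\tau\big)J(\omega_S)\le K\|X\omega\|_2\qquad\text{for all }\omega. \tag{3.3}
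$$
We define $\kappa_\tau(\theta)$ as the least $\kappa\ge0$ such that
$$
\tfrac1\tau J(\omega)+J(\theta)-J(\theta+\omega)\le\kappa\|X\omega\|_2\qquad\text{for all }\omega. \tag{3.4}
$$
Either constant is $+\infty$ if no finite value works.

### 3.1 Oracle inequality for $\hat\theta^{\rm EWA}$

**Theorem 3.1.** *Assume (H.1), (H.3) and (3.1). Then*
$$
R_n(\hat\theta^{\rm EWA},\theta_0)\le\inf_{\theta\in\mathbb R^p}\Big(R_n(\theta,\theta_0)+\tfrac1n\varphi^+\big(n\lambda_n\kappa_\tau(\theta)\big)\Big)+p\beta. \tag{3.5}
$$
*Moreover, $\kappa_\tau(\theta)\le K_\tau(\theta)$ at every $\theta$ where (D) holds. In particular, if (D) holds at every $\theta$, then (1.1) holds.*

**Remark 3.1.**

1. By Section 2.4, (1.1) holds for the Lasso, the group Lasso and the nuclear norm, whatever the design.
2. For any gauge, (2.2) bounds $\kappa_\tau(\theta)$ by a compatibility constant. It is the least $K$ in (3.3) once the left side is replaced by $(J^\circ(-e_\theta)+\frac1\tau)J(\omega_T)+\frac1\tau J(\omega_S)-\sigma_{\partial J(\theta)}(\omega_S)$.

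*Proof.* Fix $\theta$, and write $\hat\theta=\hat\theta^{\rm EWA}$ and $\omega=\hat\theta-\theta$. We first show that
$$
V_n(\hat\theta)-V_n(\theta)+\tfrac1n\varphi(\|X\omega\|_2)\le p\beta. \tag{3.6}
$$
For $0<t<1$ and $u\in\mathbb R^p$, put $u_t=(1-t)u+t\theta$. Apply (H.1) at $w=Xu_t$, with $v=Xu$ and with $v=X\theta$, and add the two inequalities with weights $1-t$ and $t$. The gradient terms cancel. Discarding the first $\varphi$ term, which is non-negative, we get
$$
(1-t)F(Xu)+tF(X\theta)\ge F(Xu_t)+t\,\varphi\big((1-t)\|X(u-\theta)\|_2\big).
$$
Together with the convexity of $J$, this gives
$$
t\,G_t(u)\le V_n(u)-V_n(u_t),\quad\text{where}\quad G_t(u)=V_n(u)-V_n(\theta)+\tfrac1n\varphi\big((1-t)\|X(u-\theta)\|_2\big). \tag{3.7}
$$
The function $G_t$ is convex, hence so is $e^{tG_t/\beta}$. By Jensen's inequality, (3.7) and the change of variables $u\mapsto u_t$,
$$
e^{tG_t(\hat\theta)/\beta}\le\int e^{tG_t(u)/\beta}\mu_n(u)\,du\le\frac1Z\int e^{-V_n(u_t)/\beta}\,du=(1-t)^{-p}. \tag{3.8}
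$$
Thus $G_t(\hat\theta)\le-p\beta\log(1-t)/t$. Being convex, $\varphi$ is continuous on $(0,\infty)$, so letting $t\to0$ proves (3.6).

Now let $g=-X^\top\nabla F(X\theta_0)/n$. By (2.1) and (3.1), $\langle g,\omega\rangle\le\lambda_nJ(\omega)/\tau$. We may suppose $\kappa_\tau(\theta)<\infty$. Then (3.6) and (3.4) yield
$$
\begin{aligned}
R_n(\hat\theta,\theta_0)-R_n(\theta,\theta_0)&=V_n(\hat\theta)-V_n(\theta)+\langle g,\omega\rangle+\lambda_n\big(J(\theta)-J(\theta+\omega)\big)\\
&\le p\beta-\tfrac1n\varphi(\|X\omega\|_2)+\lambda_n\kappa_\tau(\theta)\|X\omega\|_2\\
&\le p\beta+\tfrac1n\varphi^+\big(n\lambda_n\kappa_\tau(\theta)\big).
\end{aligned}
$$
This is (3.5).

Finally, for every $\omega$ we have $J(\omega)\le J(\omega_T)+J(\omega_S)$. Under (D), the left side of (3.4) is therefore at most that of (3.3), and $\kappa_\tau(\theta)\le K_\tau(\theta)$. ∎

**Remark 3.2.** In (3.8), one may apply Jensen's inequality first to the exponential, and then only to the $\varphi$ term of $G_t$. This replaces $p\beta$ by the smaller quantity $p\beta+V_n(\hat\theta^{\rm EWA})-\int V_n\mu_n$, which is the refinement noted in [10, Remark 3.1].

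### 3.2 Oracle inequality for $\hat\theta^{\rm PEN}$

**Theorem 3.2.** *Under the same assumptions, the conclusions of Theorem 3.1 hold for every $\hat\theta^{\rm PEN}$, with the term $p\beta$ removed.*

*Proof.* At a minimizer $u=\hat\theta^{\rm PEN}$, (3.7) gives $G_t(u)\le0$. Letting $t\to0$ gives (3.6) with right side $0$. The rest of the proof is unchanged. ∎

## 4 Oracle inequalities for low-complexity linear regression

We now take $y=X\theta_0+\xi$ and $F(v)=\frac12\|y-v\|_2^2$. Then $\varphi(s)=\varphi^+(s)=s^2/2$ and $R_n(\theta,\theta_0)=\frac1{2n}\|X(\theta-\theta_0)\|_2^2$. Assumption (H.2) holds when $X$ is injective. Taking $\theta=\hat\theta^{\rm PEN}$ in (3.6) shows that
$$
\|X(\hat\theta^{\rm EWA}-\hat\theta^{\rm PEN})\|_2^2\le2np\beta. \tag{4.1}
$$

The model of [10] has identically distributed observations, but this places no restriction on $(\theta_0,\xi)$. Indeed, applying the same orthogonal map to $X$ and $y$ changes none of $V_n$, $R_n$, $K_\tau$, $\kappa_\tau$ or (3.1). We may thus suppose that $X\theta_0$ has equal entries. The vector $\xi$ then has positive probability under centered i.i.d. noise that is uniform on $\{\pm\xi_1,\dots,\pm\xi_n\}$.

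### 4.1 Anti-sparsity

**Proposition 4.1.** *Let $n=p=3$, $J=\|\cdot\|_\infty$, $\tau=5$ and $\lambda_n=2/3$. For $N\ge1$, let*
$$
X=\begin{pmatrix}1&0&0\\0&1&0\\5N&5N&-N\end{pmatrix},\qquad\theta_0=(10,10,10),\qquad\xi=0,\qquad\beta=\frac1{100N^2}.
$$
*Then (H.1), (H.2), (H.3) and (3.1) hold. Both estimators have $R_n(\hat\theta,\theta_0)>0.16$, while the right side of (1.1) is less than $0.05/N^2$. Hence Theorems 3.1 and 3.2 of [10] are false as stated.*

*Proof.* The assumptions hold because $X$ is invertible and $\xi=0$.

The point $u=(9,9,0)$ satisfies $X(\theta_0-u)=(1,1,0)$, so
$$
X^\top(y-Xu)=(1,1,0)=n\lambda_n\big(\tfrac12,\tfrac12,0\big)\in n\lambda_n\,\partial J(u).
$$
Thus $u$ minimizes the strictly convex function $V_n$, and $R_n(\hat\theta^{\rm PEN},\theta_0)=1/3$. By (4.1),
$$
R_n(\hat\theta^{\rm EWA},\theta_0)\ge\tfrac16\big(\sqrt2-\sqrt{0.18}\big)^2=\tfrac{0.49}{3}>0.16 .
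$$

We next bound $K_5(\theta_0)$. Let $m$ be the mean of the entries of $\omega$. By (2.3), the left side of (3.3) at $\theta_0$ is
$$
\tfrac65|m|-\tfrac45\|\omega-m\mathbf 1\|_\infty\le\tfrac15\big|6m-4(\omega_3-m)\big|=\tfrac2{15}|5\omega_1+5\omega_2-\omega_3|\le\tfrac{2}{15N}\|X\omega\|_2 .
$$
So $K_5(\theta_0)\le2/(15N)$. Choosing $\theta=\theta_0$, the right side of (1.1) is at most
$$
\frac16\Big(\frac4{15N}\Big)^2+\frac{3}{100N^2}<\frac{0.05}{N^2}.\qquad∎
$$

### 4.2 Discussion of optimality

Inequality (1.1) might remain true in cases where (D) fails. Theorem 3.1 covers those cases too. Under (H.1) and (H.2), the design is zero or injective (Lemma A.1(ii)). If $X=0$, then $R_n\equiv0$ and (1.1) is trivial. The next result settles the injective case.

**Proposition 4.2.** *Let $J$ satisfy (H.3), let $X$ be injective and let $\tau>1$. The following are equivalent.*

*(i) $\kappa_\tau(\theta)\le K_\tau(\theta)$ for all $\theta$.*

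*(ii) Inequality (1.1) holds for every loss satisfying (H.1), every $\beta>0$, and all $\theta_0,y,\lambda_n$ satisfying (3.1).*

*(iii) Assertion (ii) holds for the quadratic loss.*

*The same equivalence holds for $\hat\theta^{\rm PEN}$, with $p\beta$ removed.*

*Proof.* Theorems 3.1 and 3.2 give (i)⇒(ii), and (ii)⇒(iii) is immediate.

Assume (iii). By (4.1), letting $\beta\to0$ turns the inequality for $\hat\theta^{\rm EWA}$ into the one for $\hat\theta^{\rm PEN}$. We use only the latter.

Fix $\theta$ and $\omega$, and let $K=K_\tau(\theta)$, which is finite since $X$ is injective. Choose $\zeta\in\partial J(\omega)$ and, using the surjectivity of $X^\top$, a vector $\xi$ with $X^\top\xi=\zeta/\tau$. For $M>0$, take
$$
\lambda_n=1/n,\qquad\theta_0=M\theta,\qquad y=X\theta_0+\xi,\qquad h=\hat\theta^{\rm PEN}-\theta_0 .
$$
Condition (3.1) holds because $J^\circ(\zeta)\le1$. By (2.1), $\partial J$ is constant along open rays from the origin, so $K_\tau(\theta_0)=K$. The assumed inequality, evaluated at $\theta_0$, gives $\|Xh\|_2\le K$. In particular, $h$ stays bounded as $M\to\infty$.

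The optimality condition for $\hat\theta^{\rm PEN}$ reads
$$
\zeta/\tau-X^\top Xh\in\partial J(M\theta+h)=\partial J(\theta+h/M).
$$
Since $\langle\zeta,\omega\rangle=J(\omega)$, the subgradient inequality gives
$$
J(\theta+h/M+\omega)-J(\theta+h/M)\ge\tfrac1\tau J(\omega)-\langle Xh,X\omega\rangle\ge\tfrac1\tau J(\omega)-K\|X\omega\|_2 .
$$
Letting $M\to\infty$ yields (3.4) with $\kappa=K$, which is (i). ∎

**Remark 4.1.** Theorem 3.2 of [10] also allows non-injective designs. Suppose that it is true, for given $J$ and $\tau$, for all designs. Given any $X$, let $X_\varepsilon$ be the injective design obtained by appending the rows of $\varepsilon\,\mathrm{Id}_p$. By (3.3), this does not increase $K_\tau$. Proposition 4.2 then bounds the left side of (3.4) by $K_\tau(\theta)\|X_\varepsilon\omega\|_2$, with $K_\tau$ computed for $X$. Letting $\varepsilon\to0$ gives $\kappa_\tau\le K_\tau$ for $X$ itself, so our Theorem 3.2 again contains the original statement.

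## A Two facts on the data loss

**Lemma A.1.** *Assume (H.1) and (H.3).*

*(i) $V_n$ has a minimizer, $0<Z<\infty$, and $\mu_n$ has a mean.*

*(ii) If (H.2) also holds, then $X$ is injective or zero.*

*Proof.* (i) For a unit vector $v$, let $f(s)=F(sv)$. Adding (H.1) for the points $sv$ and $(s+1)v$, taken in both orders, gives $f'(s+1)-f'(s)\ge2\varphi(1)>0$. Also, $f'$ is non-decreasing and $f'(0)\ge-\|\nabla F(0)\|_2$. So $f$ is non-decreasing beyond a radius that does not depend on $v$, and $F$ is bounded below. By (H.3), it follows that $V_n(u)\ge a\|u\|_2-b$ for some $a>0$ and $b\in\mathbb R$. As $V_n$ is continuous, the three claims follow.

(ii) Suppose $\ker X\neq\{0\}$. The function in (H.2) is continuous, non-negative and invariant under translation by $\ker X$. It is therefore integrable only if it vanishes identically. Since $\bar\theta$ is arbitrary, $X^\top\nabla F(Xu)=0$ for all $u$, and $F\circ X$ is constant. Then (H.1) gives $\varphi(\|Xu\|_2)=0$ for all $u$, that is, $X=0$. ∎
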